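\documentclass[12pt]{article}
\usepackage[left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage[breaklinks]{hyperref}

\newtheorem{theorem}{THEOREM}[section]
\newtheorem{lemma}[theorem]{LEMMA}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{example}[theorem]{EXAMPLE}

\newcommand{\rats}{\mathbb{Q}}
\newcommand{\ints}{\mathbb{Z}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\tuple}[1]{\langle #1\rangle}
\newcommand{\conv}{\mathrm{conv.hull}}
\newcommand{\cone}{\mathrm{cone}}
\newcommand{\mlrf}{M$\Phi$RF\xspace}
\newcommand{\mlrfs}{M$\Phi$RFs\xspace}

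\title{On Nested Ranking Functions for Single-Path
Linear-Constraint Loops: A Short Completeness Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ben-Amram and Genaim proved that, for a loop given by a single
conjunction of non-strict linear inequalities with rational
coefficients, lexicographic-linear, multiphase-linear and nested ranking
functions of a given depth are equally powerful. We give a short proof of
this theorem. Over the rationals, one induction based on Farkas' lemma
turns a lexicographic ranking function directly into a nested one. Over
the integers, an averaging argument with no induction reduces the problem
to the integer hull. We also rederive the consequences. For a depth given
in unary, existence is decidable in polynomial time over the rationals and
is coNP-complete over the integers. A loop with such a ranking function
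has a linear iteration bound, which we give explicitly in terms of the
nested function.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A termination proof usually exhibits a \emph{ranking function}: a measure
of the program state that goes down at every step and cannot go down
forever. An automatic prover has to fix a class of measures in which to
search, and it matters both how many programs the class covers and how
much the search costs.

This article concerns \emph{single-path linear-constraint loops} (SLC
loops), whose transitions are the rational, or the integer, points of one
polyhedron. An example, with primes marking the next state, is
\begin{equation}
\label{eq:intro}
\mathtt{while}~(x\ge 0)~\mathtt{do}~x'=x+y,\; y'=y-1 .
\end{equation}
See~\cite{survey} for a survey of termination analysis for such loops.

\paragraph*{Types of ranking functions.}
No single affine function ranks loop~\eqref{eq:intro}, but the pair
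$\tuple{y+1,x}$ does. There are three common ways to use a tuple of affine
functions, whose length is called its \emph{depth}. In a
\emph{lexicographic-linear ranking function} (LLRF), in the general sense
of~\cite{LORR13}, each transition decreases some non-negative component
and increases no earlier one. In a \emph{multiphase ranking function}
(\mlrf)~\cite{LH15}, the components take over from one another in order,
each when its predecessors have become negative. In a \emph{nested ranking
function}~\cite{LH15}, each component bounds the growth of the next, and
the last is non-negative. Each class is contained in the preceding one.
The last is defined by a conjunction of inequalities, and can therefore be
searched by linear programming.

\paragraph*{The equivalence and its proof.}
Ben-Amram and Genaim~\cite{BG17} discovered that nothing is lost by
searching only the smallest class: \emph{an SLC loop with an LLRF of depth
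$d$, and in particular one with a \mlrf of depth $d$, has a nested ranking
function of depth $d$}. This holds over the rationals and over the
integers. Their proof consists of three inductions on the depth. (We use
the numbering of the arXiv version.)
\begin{enumerate}
\item An LLRF is converted to a \mlrf (their Theorem~4.4). Each step
rebuilds the tuple along an inner sequence of polyhedra (Lemma~4.2).
\item A \mlrf is converted to a nested function (Theorem~3.4). Each step
makes an inner backward pass over an irredundant tuple (Lemma~3.3).
\item An LLRF for the integer points is extended to the integer hull
(Theorem~5.2). Each step makes two recursive calls, and then examines the
constraints and recession directions of a further integer hull.
\end{enumerate}

We replace the first two by a single induction with no inner recursion
(Theorem~\ref{thm:main}). Its outline comes from~\cite[Sect.~4]{BG17}:
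find a non-negative function $g$, discard the transitions on which $g$
decreases, treat the remaining loop, and repair the result by adding
multiples of $g$. Our Lemma~\ref{lem:peel} is their Lemma~4.3, with a
direct proof. What we change is the object carried through the induction,
which is a nested function rather than a \mlrf. A \mlrf is awkward to
repair, because changing one component moves the region on which the next
must decrease. The inequalities of a nested function are required
everywhere, and they can be repaired independently of each other
(Lemma~\ref{lem:lift}). The second conversion then becomes a special case
of the first.

We replace the third induction by an averaging argument
(Theorem~\ref{thm:hull}). A point of the integer hull is an average of
integer points at bounded distance from it. After a constant shift, the
earliest component that ranks any of them also ranks the average.

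\paragraph*{Later work.}
Ben-Amram, Dom\'enech and Genaim~\cite{BDG19} characterize the optimal
depth by repeatedly discarding all transitions on which some non-negative
function decreases. One direction of their proof repairs a \mlrf as
in~\cite{BG17}, and the other invokes the equivalence with nested
functions. Genaim~\cite{Genaim26} builds on these results to decide the
existence of a \mlrf of unrestricted depth for affine loops. Zhao, Zhao
and Gan~\cite{ZZG26} show that this problem is coNP-complete for general
SLC loops. Karimov, Ouaknine and Worrell~\cite[Theorem~12]{KOW26} obtain
inequalities of the nested kind by dualizing a linear system that
describes polynomial runs. We use none of these results.

Section~\ref{sec:prelim} fixes the definitions and quotes the textbook
facts that we need. Section~\ref{sec:rat} proves the equivalence over the
rationals, and Section~\ref{sec:int} over the integers.
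Section~\ref{sec:iter} derives the iteration bound, and
Section~\ref{sec:conc} concludes.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Single-Path Linear-Constraint Loops}

An SLC loop over $n$ variables is given by a \emph{transition polyhedron}
$\Q=\{\bz\in\rats^{2n}\mid A\bz\le\mathbf c\}$, with $A$ and $\mathbf c$
rational. A point $\bz=(\bx,\bx')$ is a transition from the state $\bx$ to
the state $\bx'$. The transitions of the \emph{rational loop} are all the
points of $\Q$, and those of the \emph{integer loop} are the points of
$I(\Q)=\Q\cap\ints^{2n}$. The \emph{integer hull} $\Q_I$ is the convex
hull of $I(\Q)$.

For an affine function $f:\rats^n\to\rats$ and $\bz=(\bx,\bx')$ we write
\[
f(\bz)=f(\bx),\qquad \Delta f(\bz)=f(\bx)-f(\bx').
\]
Thus $f$ and $\Delta f$ are both affine functions of the transition.

\subsection{Ranking Functions}

\begin{definition}
\label{def:rf}
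Let $T\subseteq\rats^{2n}$, and let $\tau=\tuple{f_1,\dots,f_d}$ be a
tuple of affine functions, of \emph{depth} $d\ge1$. A transition $\bz$ is
\emph{ranked by} $f_i$ if
\begin{equation}
\label{eq:ranked}
f_i(\bz)\ge0,\qquad \Delta f_i(\bz)>0,\qquad
\Delta f_j(\bz)\ge0\ \text{ for all } j<i .
\end{equation}
(We do not require $i$ to be minimal.) For the set $T$, the tuple $\tau$
is
\begin{itemize}
\item a \emph{weak LLRF} if every $\bz\in T$ is ranked by some $f_i$;
\item an \emph{LLRF} if every $\bz\in T$ is ranked by some $f_i$ with
$\Delta f_i(\bz)\ge1$;
\item a \emph{\mlrf} if for every $\bz\in T$ there is an $i$ such that
$f_i(\bz)\ge0$, $\Delta f_j(\bz)\ge1$ for all $j\le i$, and
$f_j(\bz)\le0$ for all $j<i$;
\item a \emph{nested ranking function} if, with $f_0=0$, the following
hold on $T$:
\begin{equation}
\label{eq:nested}
f_d\ge0,\qquad \Delta f_k+f_{k-1}\ge1\quad(k=1,\dots,d).
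\end{equation}
\end{itemize}
\end{definition}

\begin{observation}
\label{obs:easy}
Every nested ranking function is a \mlrf, every \mlrf is an LLRF, and
every LLRF is a weak LLRF. For the first claim, take the least $i\ge1$
with $f_i(\bz)\ge0$. For $1\le j\le i$ we then have $f_{j-1}(\bz)\le0$,
and so $\Delta f_j(\bz)\ge1$. The other two claims are immediate.
\end{observation}

\begin{observation}
\label{obs:pad}
If $\tuple{f_1,\dots,f_d}$ is nested for $T$, then so is the
\emph{padded} tuple $\tuple{f_1,\dots,f_{d-1},f_d+1,0}$, of depth $d+1$.
In particular, for nested functions we need not distinguish depth $d$ from
depth at most $d$.
\end{observation}

\subsection{Polyhedra}

We use the fact that an affine function bounded below on a non-empty
polyhedron attains its minimum there, and the following two results.

\medskip\noindent
\textbf{Farkas' lemma}~\cite[Cor.~7.1h]{Schrijver}. \emph{Let
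$p_1,\dots,p_s,v$ be affine functions. If the system
$p_1\le0,\dots,p_s\le0$ is solvable and implies $v\ge0$, then
$v=c-\sum_l\lambda_lp_l$ for some constants $c,\lambda_l\ge0$.}

\medskip
Moving some of the terms to the left-hand side, and noting that the others
are non-negative wherever their constraints hold, gives the form that we
apply (compare~\cite[Lemma~1]{HHLP13} and~\cite[Lemma~2.2]{BG17}).
\begin{quote}
(F)\quad Let $\Pp$ be a polyhedron and $u_1,\dots,u_m,v$ affine functions.
If $\Pp\cap\{u_1\le0,\dots,u_m\le0\}$ is non-empty and $v\ge0$ on it, then
$v+\sum_j\mu_ju_j\ge0$ on $\Pp$ for some $\mu_1,\dots,\mu_m\ge0$.
\end{quote}

\noindent
\textbf{Generators of the integer
hull}~\cite[Theorems~16.1 and~17.1]{Schrijver}. \emph{The set $\Q_I$ is a
polyhedron. If it is non-empty, then
\begin{equation}
\label{eq:gen}
\Q_I=\conv(V)+\cone(R)
\end{equation}
for finite sets $V,R$ of integer vectors, each vector having bit-size
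polynomial in that of $A$ and $\mathbf c$.}

\section{Nested Ranking Functions over the Rationals}
\label{sec:rat}

The induction step has two halves, each an application of (F). The first
finds a non-negative function that can do the work of one component of an
LLRF.

\begin{lemma}
\label{lem:peel}
Let $\tuple{f_1,\dots,f_d}$ be a weak LLRF for $\Q\ne\emptyset$. There are
an index $i$ and an affine function $g$ such that $g\ge0$ on $\Q$, and
$\Delta g(\bz)>0$ for every $\bz\in\Q$ ranked by $f_i$.
\end{lemma}

\begin{proof}
Let $\Pp_k=\Q\cap\{f_1+1\le0,\dots,f_k+1\le0\}$. Then $\Pp_0=\Q$ is
non-empty, and $\Pp_d$ is empty because some component is non-negative on
each transition. Choose $i$ such that $\Pp_{i-1}\ne\emptyset=\Pp_i$. Then
$f_i+1\ge0$ on $\Pp_{i-1}$, so by (F) there are $\mu_j\ge0$ with
\[
g:=(f_i+1)+\sum_{j<i}\mu_j(f_j+1)\ \ge\ 0\quad\text{on }\Q .
\]
By~\eqref{eq:ranked}, $\Delta g=\Delta f_i+\sum_{j<i}\mu_j\Delta f_j$ is
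positive on every transition ranked by $f_i$.
\end{proof}

The second half shows that the transitions on which such a function
decreases can be ignored, at the price of one component.

\begin{lemma}
\label{lem:lift}
Let $g$ be an affine function of the state with $g\ge0$ on $\Q$, and
suppose that $\Q'=\Q\cap\{\Delta g\le0\}$ is non-empty. If $\Q'$ has a
nested ranking function of depth $d-1\ge1$, then $\Q$ has one of depth
$d$.
\end{lemma}

\begin{proof}
By padding, $\Q'$ has a nested ranking function $\tuple{h_1,\dots,h_d}$
with $h_d=0$. Put $h_0=0$. For each $k=1,\dots,d$ we have
$\Delta h_k+h_{k-1}-1\ge0$ on $\Q'$, so (F) gives $\mu_k\ge0$ with
\[
\Delta h_k+\mu_k\Delta g+h_{k-1}\ge1\quad\text{on }\Q .
\]
Let $f_k=h_k+\mu_kg$ for $k=1,\dots,d$, and $f_0=0$. On $\Q$ we have
$f_{k-1}\ge h_{k-1}$, since $g\ge0$, and therefore
$\Delta f_k+f_{k-1}\ge1$. Also $f_d=\mu_dg\ge0$.
\end{proof}

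\begin{theorem}
\label{thm:main}
If $\Q$ has a weak LLRF of depth $d$, then it has a nested ranking
function of depth $d$.
\end{theorem}

\begin{proof}
We use induction on $d$. If $\Q$ is empty, any tuple will do. Otherwise
take $i$ and $g$ from Lemma~\ref{lem:peel}, and let
$\Q'=\Q\cap\{\Delta g\le0\}$.

If $\Q'$ is empty, then $\Delta g$ is positive on $\Q$, and so has a
minimum $\varepsilon>0$ there. The tuple $\tuple{g/\varepsilon}$ is
nested, and we pad it to depth $d$.

If $\Q'$ is non-empty, each of its transitions is ranked by a component
other than $f_i$. Hence $d\ge2$, and deleting $f_i$ leaves a weak LLRF of
depth $d-1$ for $\Q'$. By induction $\Q'$ has a nested ranking function of
depth $d-1$, and Lemma~\ref{lem:lift} completes the proof.
\end{proof}

Together with Observation~\ref{obs:easy}, this gives Theorems~3.4 and~4.4
of~\cite{BG17} at once.

\begin{corollary}
\label{cor:rat}
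For every $d\ge1$, if $\Q$ has a ranking function of depth $d$ of one of
the four kinds in Definition~\ref{def:rf}, then it has one of each kind.
\end{corollary}

\begin{example}
The loop
\[
\mathtt{while}~(x\ge0)~\mathtt{do}~x'\le x,\;\; y+(x-x')\ge0,\;\;
y'=y-1+(x-x')
\]
has the weak LLRF $\tuple{x,y}$. This is not a \mlrf, since $x$ may stay
unchanged. Lemma~\ref{lem:peel} gives $i=1$ and $g=x+1$. On $\Q'$ we have
$x'=x$, $y\ge0$ and $y'=y-1$, so $\tuple{y}$ is nested there. Its padding
is $\tuple{y+1,0}$. In Lemma~\ref{lem:lift} we can take $\mu_1=\mu_2=1$,
which yields the nested function $\tuple{x+y+2,\,x+1}$ for the whole loop.
Note that the component which came first in the LLRF now comes last.
\end{example}

The algorithmic consequence follows as in~\cite{LH15,BG17}.

\begin{corollary}
\label{cor:ptime}
Given $\Q$, and $d$ in unary, one can decide in polynomial time whether
$\Q$ has a \mlrf (equivalently, an LLRF) of depth $d$, and construct one
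if so.
\end{corollary}

\begin{proof}
It suffices to search for a nested function, and the case $\Q=\emptyset$
is detected by linear programming. Otherwise, by Farkas' lemma, each of
the $d+1$ inequalities~\eqref{eq:nested} holds on $\Q$ if and only if
suitable non-negative multipliers exist. The conditions are linear in
these multipliers and the coefficients of $f_1,\dots,f_d$ jointly. They
form one linear program of polynomial size.
\end{proof}

The proofs in this section remain valid if the states and the coefficients
of the functions are real. Since the linear program above has rational
data, the optimal depth over the reals is the same as over the rationals.

\section{Nested Ranking Functions over the Integers}
\label{sec:int}

Farkas' lemma does not apply to $I(\Q)$, so we first pass to the
polyhedron $\Q_I$. The only obstacle is the condition $f_i\ge0$: a
function that is non-negative at one of several points may be very
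negative at their average. It disappears if the points are close together.
The next lemma uses the rounding step from the classical proof that $\Q_I$
is a polyhedron~\cite[Theorem~16.1]{Schrijver}.

\begin{lemma}
\label{lem:round}
There is a finite set $W\subseteq\ints^{2n}$ such that every $\bz\in\Q_I$
lies in the convex hull of some translate $W+\bu\subseteq I(\Q)$.
\end{lemma}

\begin{proof}
Assume $\Q_I\ne\emptyset$, take $V,R$ as in~\eqref{eq:gen}, and let
$W=V+\sum_{\br\in R}\{\mathbf 0,\br\}$, where sums of sets are Minkowski
sums. Write $\bz=\bv+\sum_{\br}\beta_{\br}\br$ with $\bv\in\conv(V)$ and
$\beta_{\br}\ge0$, and let $\bu=\sum_{\br}\lfloor\beta_{\br}\rfloor\br$.
Then
\[
\bz-\bu\ \in\ \conv(V)+\sum_{\br\in R}\conv\{\mathbf 0,\br\}\ =\ \conv(W).
\]
The points of $W+\bu$ are integral, and by~\eqref{eq:gen} they belong to
$\Q_I\subseteq\Q$.
\end{proof}

\begin{theorem}
\label{thm:hull}
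If $\tuple{f_1,\dots,f_d}$ is a weak LLRF for $I(\Q)$, then
$\tuple{f_1+c_1,\dots,f_d+c_d}$ is a weak LLRF for $\Q_I$, for some
constants $c_1,\dots,c_d$.
\end{theorem}

\begin{proof}
Assume $\Q_I\ne\emptyset$, take $W$ from Lemma~\ref{lem:round}, and let
$c_j=\max_W f_j-\min_W f_j$. Write a given $\bz\in\Q_I$ as a convex
combination, with positive weights, of points $\bw_1,\dots,\bw_m$ of a
translate $W+\bu\subseteq I(\Q)$. Let $i$ be the least index such that
$f_i$ ranks one of these points, say $\bw_1$.

Each $\bw_s$ is ranked by a component of index at least $i$, so
$\Delta f_j(\bw_s)\ge0$ for all $j\le i$ and all $s$. Moreover,
$\Delta f_i(\bw_1)>0$, and $f_i(\bw_s)\ge f_i(\bw_1)-c_i\ge-c_i$ for all
$s$. Averaging gives $\Delta f_j(\bz)\ge0$ for $j<i$, $\Delta f_i(\bz)>0$,
and $f_i(\bz)+c_i\ge0$. Thus $\bz$ is ranked by $f_i+c_i$.
\end{proof}

\begin{corollary}
\label{cor:int}
For every $d\ge1$, and each of the four kinds in Definition~\ref{def:rf},
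$I(\Q)$ has a ranking function of that kind and of depth $d$ if and only
if $\Q_I$ has a nested ranking function of depth $d$.
\end{corollary}

\begin{proof}
Each of the four kinds is a weak LLRF, so ``only if'' follows from
Theorem~\ref{thm:hull} and from Theorem~\ref{thm:main} applied to $\Q_I$.
Conversely, a nested function for $\Q_I$ is nested for its subset $I(\Q)$,
and hence is of all four kinds.
\end{proof}

The complexity classification is stated in~\cite{BG17} with a pointer to
the argument for depth one in~\cite{BG14}. We include a proof along those
lines.

\begin{corollary}
\label{cor:conp}
Given $\Q$, and $d$ in unary, deciding whether $I(\Q)$ has a \mlrf
(equivalently, an LLRF) of depth $d$ is coNP-complete. If there is one, it
can be constructed in exponential time.
\end{corollary}

\begin{proof}
The integer loop $\mathtt{while}~(B\bx\le\mathbf b)~\mathtt{do}~\bx'=\bx$
has a \mlrf if and only if $B\bx\le\mathbf b$ has no integer solution.
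This proves coNP-hardness.

For finite sets $X\ne\emptyset$ and $Y$ of vectors, consider the
requirement that~\eqref{eq:nested} hold on $\conv(X)+\cone(Y)$. It amounts
to a system $S(X,Y)$ of linear inequalities in the $d(n+1)$ coefficients
of the tuple, with $d+1$ inequalities for each element of $X$ or $Y$. If
$I(\Q)$ has no \mlrf of depth $d$, then it is non-empty, and $S(V,R)$ is
infeasible by Corollary~\ref{cor:int}. By Helly's theorem, some
$d(n+1)+1$ or fewer of its inequalities are already infeasible. So there
are sets of integer vectors $X,Y$, of polynomial total size, such that
\[
\emptyset\ne X\subseteq\Q,\qquad A\br\le\mathbf 0\ \text{ for all }\br\in Y,
\qquad S(X,Y)\text{ is infeasible}.
\]
These conditions can be checked in polynomial time. Conversely, they imply
$\conv(X)+\cone(Y)\subseteq\Q_I$, and so exclude a nested function of
depth $d$ for $\Q_I$. By Corollary~\ref{cor:int}, the problem is in coNP.

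For synthesis, list all points of $I(\Q)$ and all integer solutions of
$A\br\le\mathbf 0$ within the size bound given with~\eqref{eq:gen}. These
lists can serve as $V$ and $R$. If $V$ is empty, return any tuple, and
otherwise solve $S(V,R)$.
\end{proof}

\section{Iteration Bounds from Nested Ranking Functions}
\label{sec:iter}

The linear iteration bound of~\cite[Sect.~7]{BG17} is obtained by
estimating sums of powers. Giesl et al.~\cite{GLHM22} develop such bounds
for nested functions in integer programs. For a nested function the
underlying recurrence can be solved exactly in binomial coefficients, the
usual basis for finite differences (also used for polynomial runs
in~\cite{KOW26}).

\begin{theorem}
\label{thm:iter}
Let $\tuple{f_1,\dots,f_d}$ be a nested ranking function for $T$, let
$(\bx_t,\bx_{t+1})\in T$ for $0\le t<N$, and let
$M=\max\{0,f_1(\bx_0),\dots,f_d(\bx_0)\}$. Then $N\le d(M+1)$.
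\end{theorem}

\begin{proof}
For $0\le k\le d$ define
\[
U_k(t)=\sum_{j=0}^{k-1}\left(M\binom tj-\binom t{j+1}\right).
\]
Then $U_0=0$, and for $k\ge1$ we have $U_k(0)=M$ and, by Pascal's rule,
$U_k(t+1)=U_k(t)+U_{k-1}(t)-1$. By~\eqref{eq:nested},
$f_k(\bx_{t+1})\le f_k(\bx_t)+f_{k-1}(\bx_t)-1$ for $t<N$. Induction on
$t$ gives $f_k(\bx_t)\le U_k(t)$ for all $k$ and all $t\le N$.

Suppose that $N>d(M+1)$, and let $t=N-1$, so that $t\ge d$. For
$0\le j<d$,
\[
\binom t{j+1}\Big/\binom tj=\frac{N}{j+1}-1\ \ge\ \frac Nd-1\ >\ M .
\]
Every term of $U_d(t)$ is thus negative, so $f_d(\bx_t)<0$. But $\bx_t$ is
the source of a transition, which contradicts~\eqref{eq:nested}.
\end{proof}

By Corollaries~\ref{cor:rat} and~\ref{cor:int}, we obtain the following.

\begin{corollary}
A rational or integer SLC loop that has a \mlrf, an LLRF or a weak LLRF
makes $O(1+\Vert\bx_0\Vert_\infty)$ iterations from the state $\bx_0$. The
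implied constant depends only on the loop.
\end{corollary}

\begin{example}
The pair $\tuple{y+1,x}$ is nested for loop~\eqref{eq:intro}. For integers
$y_0\ge x_0\ge1$, Theorem~\ref{thm:iter} bounds the number of iterations
by $2y_0+4$. The exact number is $2y_0+2$, and the bound computed
in~\cite{BG17} is $8y_0+8$.
\end{example}

\section{Conclusion}
\label{sec:conc}

For SLC loops, the equivalence of lexicographic, multiphase and nested
ranking functions comes down to two facts. Nested inequalities survive the
addition of non-negative functions once their differences are accounted
for, so they can be repaired one at a time by Farkas' lemma. Lexicographic
descent survives averaging over nearby points, up to constant shifts, so
it extends to the integer hull. Neither step increases the overall depth.

Both the use of (F) and the averaging require the transitions to come from
one polyhedron, and we make no claim of equivalence for loops with several
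paths. We have also not revisited the lower bound on the depth
in~\cite[Sect.~6]{BG17}, which is independent of the equivalence. For
questions in which the depth is not given, see~\cite{Genaim26,ZZG26}.

\end{document}
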